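# BLURRED CONCEPTS, EXACT RULES: WHEN NEURO-SYMBOLIC REPAIR SURVIVES AMBIGUOUS PERCEPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certificates for neuro-symbolic repair compare explanations with zero loss. What do they certify when images are ambiguous and no model has zero loss? Wrong rules can then be hidden by linearly mixing concept probabilities. We study population-optimal models with two independent slots, $n$ concepts per slot, and a deterministic rule table. The class-conditional image distributions must be linearly independent, but may overlap arbitrarily. For at least five labels and large $n$, we prove that all but an exponentially small fraction of programs have the following property. Under every such perception, every Bayes-optimal model whose table is within $\delta n^2$ edits of the intended one has the intended rules and the exact concept posteriors, up to renaming. Here $\delta>0$ is an absolute constant. Once the number of labels exceeds a large absolute constant, the restriction on edits disappears. Addition has the unrestricted property for every $n$. With two labels the conclusion fails: almost every program admits a perception under which $2^{n^2-O(n\log n)}$ different tables are Bayes-optimal. The cases of three and four labels remain open.

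## 1 INTRODUCTION

A neuro-symbolic predictor reads concepts from its inputs and passes them to a program. When the program may be wrong, task labels must supervise both parts. Anonymous (2027) show that a model can absorb wrong rules by renaming its concepts. They also give a margin $\Delta$ whose positivity certifies that the intended program $K^\star$ is the unique minimum-edit repair of the supplied program $K$ among zero-loss explanations. But what remains of this guarantee when an image does not determine its concept?

It can fail completely. With overlapping classes, the best encoders output probability vectors, and these can be mixed as well as permuted. We construct a binary task with a wrong table $K$ and margin $\Delta\ge 3n/4$ on which $K$ attains the Bayes risk without a single edit. Even its most probable concepts agree with those of the Bayes classifier. Neither likelihood nor hard concept accuracy exposes the error.

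Ambiguity therefore reopens three questions. *Compensation*: which wrong tables can attain the Bayes risk? *Rule identifiability*: when is the certified repair still the unique cheapest one? *Concept identifiability*: when must the encoders equal the true posteriors?

We reduce all three to one equation. Let $T_y$ be the 0/1 matrix marking the cells of a table $T$ with label $y$. Under rank conditions stated below, a Bayes-optimal table satisfies

$$T_y=AK^\star_yB\qquad\text{for every label }y, \tag{1}$$

with invertible real matrices $A,B$. Discrete certificates examine only permutation matrices. Equation 1 has $2n^2$ real parameters, with no constraint of sign, norm or orthogonality.

Our main theorem shows that the discreteness of the rules usually removes this freedom. For almost every program with at least five labels, the only solutions with $T$ near $K^\star$ are renamings. No image needs to be clear, and no concept needs to be annotated.

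Our contributions, for two independent slots with linearly independent class distributions, are:

1. **A reduction from ambiguous perception to linear algebra.** We isolate a property of the program, *rigidity*, under which the discrete certificate holds for all such perceptions at once.
2. **Joint identifiability without separated classes.** With at least five labels and large $n$, almost every program is rigid within a constant fraction of its cells. With a sufficiently large constant number of labels, almost every program is rigid at all distances. Addition is rigid for every $n$.
3. **A failure theorem for binary supervision.** With two labels, almost every program admits a perception with $2^{n^2-O(n\log n)}$ optimal tables, including nearby tables that are not renamings.

## 2 RELATED WORK

The theory of reasoning shortcuts commonly assumes that the true concepts are a function of the input (Marconato et al., 2023). The closest identifiability theorem is that of Bortolotti et al. (2025). It identifies concepts together with a learned inference layer when no deterministic joint shortcut exists. It uses this assumption, and its authors describe relaxing their assumptions as technically challenging. The analyses of Takemura et al. (2026) and Xu (2026) concern discrete concept maps, as does the repair certificate of Anonymous (2027). We use the model and margin of the last paper and allow overlapping classes.

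Our predictor is a Tucker decomposition whose core is the rule table. Such decompositions are generally not unique. Saha et al. (2025) obtain uniqueness from separable factors, or from sufficiently scattered factors and volume minimization. Here those conditions would require posteriors on the boundary of the simplex. We require only full rank and use the discreteness of the core instead. Slawski et al. (2013) use discreteness similarly for low-rank matrix factorization, where there is one unknown change of basis.

Equation 1 also resembles the question of whether a graph is determined by its generalized spectrum. Wang & Xu (2006) developed an arithmetic approach to that question, and Xiang (2026) proves that almost all graphs are so determined. That problem involves one orthogonal matrix acting on a symmetric matrix. Ours involves two unrelated invertible matrices, and we do not use those results.

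Several tools in our proofs are borrowed. These are the subspace estimate of Odlyzko (1988), stability of matrix tuples (King, 1994), the tangent-space and point-counting arguments of Cohen & Moshkovitz (2021), and minimal-span bases of linear codes (Kschischang & Sorokine, 1995). We prove the forms we need.

## 3 PROBLEM FORMULATION

Let $\mathcal V=\{0,\dots,n-1\}$ with $n\ge2$, and let $\mathcal Y$ contain $L$ labels. A *table* is a map $T:\mathcal V^2\to\mathcal Y$, and $\mathrm{ed}(T,T')$ counts the cells where two tables differ. We write $\mathbf 1$ for the all-ones vector and $J=\mathbf 1\mathbf 1^\top=\sum_yT_y$.

The two concept–image pairs $(c_1,x_1)$ and $(c_2,x_2)$ are independent. Each concept value has positive probability, $x_i\sim P_i(\cdot\mid c_i)$, and the label is $y=K^\star(c_1,c_2)$. The priors and image distributions form a *perception*. It has *full rank* if, in each slot, the $n$ distributions $P_i(\cdot\mid v)$ are linearly independent. They may have identical supports and be arbitrarily close in total variation.

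Let $r_i(x_i)\in\mathbb R^n$ be the true posterior of $c_i$. An *explanation* $(q_1,q_2,T)$ consists of a table and two measurable encoders that output probability vectors on $\mathcal V$. Its prediction and risk are

$$p(y\mid x)=q_1(x_1)^\top T_y\,q_2(x_2),\qquad \mathcal R=\mathbb E[-\log p(y\mid x)]. \tag{2}$$

The *intended explanation* $(r_1,r_2,K^\star)$ gives the true conditional law of $y$, so it attains the Bayes risk $\mathcal R^\star$. An explanation is *optimal* if $\mathcal R=\mathcal R^\star$. Encoders that agree almost surely are identified.

## 4 LINEAR REMAPPING AND RIGIDITY

**Renamings and the margin.** A pair of permutation matrices $(\Pi_1,\Pi_2)$ *renames* an explanation by replacing $q_i$ with $\Pi_iq_i$ and $T_y$ with $\Pi_1T_y\Pi_2^\top$. Predictions do not change. Put $e^\star=\mathrm{ed}(K,K^\star)$, and let $e_{\rm alt}$ be the least distance from $K$ to a renaming of $K^\star$ by a nonidentity pair. When $K^\star$ has distinct rows and distinct columns, $\Delta=e_{\rm alt}-e^\star$ is the margin of Anonymous (2027).

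**Linear remappings.** A table $T$ is a *linear remapping* of $K^\star$ if Equation 1 holds for some invertible real $A,B$. We call $K^\star$ *concise* if the matrices $K^\star_y$ have no common nonzero left null vector and no common nonzero right null vector. A concise table has distinct rows and distinct columns.

**Rigidity.** We call $K^\star$ *rigid within $t$* if it is concise and, whenever Equation 1 holds for a table $T$ with $\mathrm{ed}(T,K^\star)\le t$, both $A$ and $B$ are scalar multiples of permutation matrices. It is *rigid* if this holds for $t=n^2$. The definition includes $T=K^\star$, so it also excludes mixed concepts under the correct rules.

## 5 WHAT THE PREDICTIONS DETERMINE

Although the encoders are unrestricted, optimality forces them to be linear in the true posteriors.

**Proposition 1 (Optimal explanations).** *Let $K^\star$ be concise and let the perception have full rank. An explanation is optimal if and only if there are invertible $A_1,A_2$ with*

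$$q_i=A_ir_i\ \text{ almost surely},\qquad A_1^\top T_yA_2=K^\star_y\ \text{ for all }y. \tag{3}$$

*Moreover, there is $\eta>0$, depending on $K^\star$ and the perception, such that every explanation with $\mathcal R<\mathcal R^\star+\eta$ uses a linear remapping of $K^\star$.*

**Proposition 2 (Transfer of the certificate).** *Let $K^\star$ be rigid within $t$. Under every full-rank perception:*

*(a) Every optimal explanation with $\mathrm{ed}(T,K^\star)\le t$ is a renaming of the intended explanation.*

*(b) If $\min\{2e^\star,n^2\}\le t$, the intended explanation is the unique optimal explanation of minimum edit cost $\mathrm{ed}(K,T)$ if and only if $\Delta>0$.*

*(c) Under the condition in (b), for all sufficiently small $\lambda>0$, the minimizers of $\mathcal R+\lambda\,\mathrm{ed}(K,T)$ are exactly the minimum-edit optimal explanations.*

It remains to determine which programs are rigid. This is our main result.

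**Theorem 3 (Five labels suffice).** *There are absolute positive constants $\delta,c,n_0,L_0$ such that the following hold for all $n\ge n_0$.*

*(a) For every $L\ge5$, all but a $2^{-cn}$ fraction of the $L^{n^2}$ programs are rigid within $\delta n^2$.*

*(b) For every $L\ge L_0$, all but a $2^{-cn}$ fraction are rigid.*

The number of labels may grow with $n$. The exceptional programs do not depend on the perception or the supplied table, so both may be chosen adversarially. Part (a) validates the certificate for every $K$ with at most $\delta n^2/2$ wrong cells. In part (b), the data alone determine the rules and the concept posteriors up to renaming.

To see where five enters, note that Equation 1 is an integer linear system in $(A,B^{-1})$. A real solution therefore yields a solution modulo two, which is invertible when both tables satisfy a stability condition. This leaves fewer than $4^{n^2}$ matrix pairs to set against $L^{n^2}$ programs. The difficulty is that some pairs work for many programs. For (a), we control these pairs by counting orbits of matrix pencils. For (b), we show that a pair mapping many tables to tables has a short description. A final count handles unstable competitors.

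Some familiar programs are rigid at every size.

**Proposition 4 (Addition and related programs).** *Suppose that no label repeats within a row or column of $K^\star$, and no two rows contain the same set of labels. Then $K^\star$ is rigid.*

This covers integer addition, subtraction, and multiplication on $\{1,\dots,n\}$. Anonymous (2027, Theorem 3) prove that addition has $\Delta>0$ whenever $e^\star\le n-2$. Their repair radius therefore holds under every full-rank perception.

Binary labels behave differently. In the next statement, a slot has *clarity* $\gamma$ if its image displays the true concept with probability $\gamma$, and otherwise displays an independent draw from the prior.

**Theorem 5 (Two labels do not suffice).** *Let $L=2$.*

*(a) For all but an $o(1)$ fraction of programs as $n\to\infty$, there is a full-rank perception under which at least $2^{n^2}n^{-3n}$ tables occur in optimal explanations. One of them is within $\lceil5n\log_2n\rceil$ edits of $K^\star$ and is not a renaming of it.*

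*(b) For every sufficiently large power of two $n$, there is a program $K^\star$ with the following property. Take uniform priors and clarities $1/5$ and $1$. Let $K$ differ from $K^\star$ in at most $n/8$ cells, lying in distinct rows and outside column $0$. Then $\Delta\ge3n/4$, yet $K$ itself occurs in an optimal explanation whose most probable concepts are those of $r_1,r_2$.*

Complete proofs are in Appendix A.

## 6 LIMITATIONS AND CONCLUSION

The results concern population risk, two independent slots, and deterministic tables on a vocabulary of the correct size. They give no sample complexity and no guarantee for gradient training. Theorem 3 is asymptotic, and its proof gives the unoptimized constants $\delta=5\cdot10^{-9}$ and $L_0=2^{101}$. We do not settle three or four labels, or distant tables when $5\le L<L_0$. The perception in Theorem 5(a) may be very noisy, whereas part (b) has constant clarity.

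Within this scope, identifying concepts and rules does not require images that reveal their concepts. For almost every large program with at least five labels, the discrete repair certificate remains exact under any full-rank overlap, up to a constant fraction of wrong rules. With two labels, even a margin linear in $n$ can leave wrong rules invisible to the likelihood.

## A PROOFS

Table 1: Scope of the results.

| Programs | Conclusion | Location |
|---|---|---|
| Almost all, $L\ge5$ | rigid within $\delta n^2$ | A.2, A.3, A.5 |
| Almost all, $L\ge L_0$ | rigid | A.2, A.4, A.5 |
| Addition, every $n$ | rigid | A.6 |
| Almost all, $L=2$ | other optimal tables within $O(n\log n)$ edits, for some perception | A.7 |

In A.2–A.5, $E$ is a uniformly random table with $L\ge5$ labels, and $n$ is large. An event is *negligible* if its probability is $2^{-\Omega(n)}$, with an absolute implied constant.

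### A.1 FROM PREDICTIONS TO LINEAR EQUATIONS

*Proof of Proposition 1.* The matrix $G_i=\mathbb E[r_ir_i^\top]$ is invertible. Indeed, if $w^\top r_i=0$ almost surely, then $\sum_vw_v\Pr[c_i=v]P_i(\cdot\mid v)=0$, so $w=0$.

The excess risk is the expected Kullback–Leibler divergence between the true and predicted label laws. Optimality is therefore equivalent to

$$q_1^\top T_yq_2=r_1^\top K^\star_yr_2\quad\text{almost surely, for all }y. \tag{4}$$

Equation 3 implies this. Conversely, put $A_i=\mathbb E[q_ir_i^\top]G_i^{-1}$. Multiply Equation 4 on the right by $r_2^\top G_2^{-1}$ and average over $x_2$. Independence gives

$$q_1^\top T_yA_2=r_1^\top K^\star_y.$$

Multiplying on the left by $G_1^{-1}r_1$ and averaging gives $A_1^\top T_yA_2=K^\star_y$. Conciseness makes $A_1,A_2$ invertible, so $T$ is concise too. The last two identities give $(q_1-A_1r_1)^\top T_y=0$ for every $y$. Hence $q_1=A_1r_1$, and symmetrically $q_2=A_2r_2$.

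Now fix $T$ and suppose a sequence of encoders has risk tending to $\mathcal R^\star$. By Pinsker's inequality, the difference between the two sides of Equation 4 tends to zero in $L^1$. The same averaging gives $A_1^\top T_yA_2\to K^\star_y$. The matrices $A_i$ are bounded, so a subsequence converges, and its limits are invertible by conciseness. Thus $T$ is a linear remapping. Since there are finitely many tables, the gap $\eta$ exists. □

*Proof of Proposition 2.* For (a), rigidity makes each $A_i$ in Equation 3 a multiple of a permutation matrix. The multiple is one because $q_i$ and $r_i$ both sum to one.

For (b), an optimal explanation of cost at most $e^\star$ has $\mathrm{ed}(T,K^\star)\le\min\{2e^\star,n^2\}$, so it is a renaming. Conversely, every renaming is optimal. The claim is now the definition of $\Delta$.

For (c), take $\lambda<\eta/n^2$. An explanation with objective at most $\mathcal R^\star+\lambda e^\star$ has cost at most $e^\star$ and risk below $\mathcal R^\star+\eta$. Its table is a linear remapping within distance $t$, hence a renaming. Every such table attains $\mathcal R^\star$ with suitable encoders, which proves the claim. □

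### A.2 REDUCTION MODULO TWO

**Lemma 6 (Linear constraints).** *Suppose the cells of a table $E$ are independent and take each label with probability at most $1/5$. If $\Phi$ is a linear map on $\mathbb F_2^{n\times n}$ and the values $D_y$ are fixed, then*

$$\Pr[\Phi(E_y)=D_y\text{ for all }y]\le5^{-\operatorname{rank}\Phi}.$$

*Proof.* Choose $\operatorname{rank}\Phi$ cells whose unit matrices have independent images. Given the other cells, the equations allow at most one labeling of these. □

Call $E$ *stable* if $\dim\sum_yE_yU>\dim U$ for every subspace $U\subset\mathbb F_2^n$ with $0<\dim U<n$. Taking $\dim U=n-1$ shows that the columns of the $E_y$ together span $\mathbb F_2^n$. Taking $\dim U=1$ excludes a common right null vector. An integer matrix has at least as large a rank over $\mathbb R$ as over $\mathbb F_2$, so stable tables are concise.

**Lemma 7 (Stability).** *Instability of $E$ is negligible.*

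*Proof.* An unstable table has subspaces $U,W$ of a common dimension $j$, with $0<j<n$, such that $E_yU\subseteq W$ for all $y$. For fixed $U,W$, this linear condition has rank $j(n-j)$. There are at most $4\cdot2^{j(n-j)}$ subspaces of dimension $j$. Lemma 6 bounds the probability by

$$16\sum_{j=1}^{n-1}(4/5)^{j(n-j)}\le16n(4/5)^{n-1}.\qquad\square$$

**Lemma 8 (Stable pairs).** *Let $E,T$ be stable tables, and consider the linear system $AE_y=T_yB'$, $y\in\mathcal Y$, in the unknowns $(A,B')$. Its real solution space has dimension at most one. If it has a nonzero real solution, it has a solution in $\mathrm{GL}_n(\mathbb F_2)^2$.*

*Proof.* Consider a nonzero solution over $\mathbb F_2$. It satisfies $E_y\ker B'\subseteq\ker A$ and $T_y\operatorname{im}B'\subseteq\operatorname{im}A$. If $0<\operatorname{rank}B'<n$, stability of $E$ gives $\operatorname{rank}A<\operatorname{rank}B'$, while stability of $T$ gives the opposite strict inequality. If $B'=0$, then $A$ annihilates the columns of every $E_y$, so $A=0$. Hence $B'$ is invertible. Then $\operatorname{im}A$ contains the columns of every $T_y$, so $A$ is invertible.

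Summing the equations gives $AJ=JB'$. Thus $A\mathbf 1$ is a nonzero constant vector, that is, $A\mathbf 1=\mathbf 1$. The sum of two distinct nonzero solutions would be a nonzero solution violating this identity. The solution space over $\mathbb F_2$ therefore has dimension at most one.

The system has integer coefficients, so its real nullity is at most its nullity modulo two. Both claims follow. □

### A.3 NEARBY TABLES

Put $\varepsilon=10^{-4}$ and let $h$ be binary entropy, so that $h(\varepsilon)<0.0015$. We use the standard bound that an $m$-set has at most $2^{h(\theta)m}$ subsets of size at most $\theta m$, for $\theta\le1/2$. All linear algebra in this subsection is over $\mathbb F_2$.

**Lemma 9 (Local rigidity modulo two).** *Outside a negligible event, the following holds. If $T$ is a table with $\mathrm{ed}(E,T)\le\varepsilon^2n^2$, and $T_y=AE_yB$ for all $y$ with $A,B\in\mathrm{GL}_n(\mathbb F_2)$, then $A,B$ are permutation matrices.*

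*Proof.* Repeatedly merge two labels whenever both have probability at most $1/10$. Merging adds the corresponding equations and does not increase edit distance. We may thus assume that there are between five and ten labels, each of probability at most $1/5$, and that at most one has probability at most $1/10$. Put $D_y=T_y-E_y$.

**Step 1: $A-I$ and $B-I$ have rank below $n/100$.** Let $\Phi_{A,B}(X)=AXB-X$. We first show

$$\operatorname{rank}\Phi_{A,B}\ge\tfrac n4\max\{\operatorname{rank}(A-I),\operatorname{rank}(B-I)\}. \tag{5}$$

Choose a maximal independent family of the form $v_1,Av_1,\dots,v_s,Av_s$, with span $U$. The map $\Phi_{A,B}$ is injective on the matrices $\sum_iv_iw_i^\top$, so its rank is at least $sn$.

Let $W$ be a complement of $U$. By maximality, $Av\in U+\langle v\rangle$ for every $v\in W$. The map that $A$ induces on $W$ by projection along $U$ has every nonzero vector as an eigenvector, so it is a scalar $a$. Thus $(A-aI)W\subseteq U$, and $\operatorname{rank}(A-aI)\le4s$. If $a=0$, this gives $n\le4s$. In either case $\operatorname{rank}(A-I)\le4s$. Transposing treats $B$ and proves Equation 5.

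Next, let $O_n$ be the number of orbits of pairs of $n\times n$ matrices under simultaneous invertible left and right multiplication. The pair $(A,B)$ fixes $4^{n^2-\operatorname{rank}\Phi_{A,B}}$ matrix pairs, and the group has fewer than $4^{n^2}$ elements. Burnside's lemma gives

$$\sum_{A,B}4^{-\operatorname{rank}\Phi_{A,B}}\le O_n.$$

We bound $O_n$ using Kronecker's normal form, which holds over every field (Dieudonné, 1946). Each orbit contains a direct sum of blocks $([I\ 0],[0\ I])$, their transposes, and blocks $(I,C)$ or $(C,I)$ with $C$ a companion matrix, possibly with zero rows and columns. Such a pair has at most $3n$ nonzero entries. Hence $O_n\le(2n^2+1)^{3n}$.

At an edited cell, exactly two of the $D_y$ are nonzero. The number of possible tuples $(D_y)$ is therefore at most $2^{h(\varepsilon^2)n^2}45^{\varepsilon^2n^2}\le2^{10^{-6}n^2}$. If the maximum in Equation 5 is at least $n/100$, then $\operatorname{rank}\Phi_{A,B}\ge n^2/400$. Since $\Phi_{A,B}(E_y)=D_y$, Lemma 6 bounds the probability of any such solution by

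$$2^{10^{-6}n^2}(4/5)^{n^2/400}O_n=2^{-\Omega(n^2)}.$$

**Step 2: lightly edited rows and columns are fixed.** Let $R$ and $C$ be the sets of rows and columns with at most $\varepsilon n$ edits. Each omits at most $\varepsilon n$ indices. Let $I_R$ consist of the rows of $I$ indexed by $R$, and $I_C$ of the columns indexed by $C$. Put

$$U=I_R(A-I),\qquad W=(B-I)I_C.$$

By Step 1, their ranks $j,j'$ are below $n/100$. Suppose $m=j+j'\ge1$. The map

$$\Phi(X)=UX(I_C+W)+I_RXW$$

satisfies $\Phi(E_y)=I_RD_yI_C$.

Consider the functionals $X\mapsto a^\top\Phi(X)b$. Those with $a^\top U=0$ span $(I_R^\top\ker U^\top)\otimes\operatorname{im}W$, of dimension $(|R|-j)j'$. Those with $Wb=0$ span $\operatorname{im}U^\top\otimes(I_C\ker W)$, of dimension $j(|C|-j')$. The intersection lies in $\operatorname{im}U^\top\otimes\operatorname{im}W$. As $jj'\le nm/200$, we obtain

$$\operatorname{rank}\Phi\ge(1-\varepsilon)nm-3jj'\ge0.98\,nm.$$

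For fixed $j,j'$, there are at most $2^{2h(\varepsilon)n}$ choices of $(R,C)$. Rank factorization gives at most $4^{nm}$ choices of $(U,W)$.

Each matrix $I_RD_yI_C=\Phi(E_y)$ has rank at most $m$, and at most $\varepsilon n$ nonzero entries in each row and column. A matrix of rank $\rho$ is determined by $\rho$ rows and $\rho$ columns meeting in a nonsingular submatrix. So there are at most

$$\sum_{\rho\le m}\big(n2^{h(\varepsilon)n}\big)^{2\rho}\le2^{3h(\varepsilon)nm}$$

choices for each of the at most ten labels. Lemma 6 bounds the total probability by

$$\sum_{m\ge1}(m+1)\big(4\cdot2^{32h(\varepsilon)}\cdot5^{-0.98}\big)^{nm}\le\sum_{m\ge1}(m+1)2^{-nm/5}.$$

Outside a negligible event, therefore, $I_RA=I_R$ and $BI_C=I_C$.

**Step 3: every row of $A$ is a unit vector.** We now have $T_yI_C=AE_yI_C$. Let a row of $A$ have support $S$, of size $w$. For every $v\in C$, the sum $\sum_{u\in S}e_{E(u,v)}$ must be a unit vector of $\mathbb F_2^{\mathcal Y}$. In particular, $w$ is odd.

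Fix $S$ with $w\ge3$ odd, and fix a column. Let $z$ be the probability that the first $w-1$ terms sum to zero. If they do not, at most two values of the last label produce a unit vector. The column thus passes with probability at most $2/5+3z/5$.

Conditioning on the first $w-2$ terms gives $z\le1/5$, so this probability is at most $0.52$. For $w\ge21$, choose three labels with probabilities in $(1/10,1/5]$. A zero sum requires each to occur an even number of times. Summing over subsets $Y$ of these three labels gives

$$z\le\frac18\sum_Y(1-2\Pr[Y])^{w-1}\le\frac18+0.8^{20}<0.14.$$

The column then passes with probability below $0.49$.

Columns are independent. A union bound over $C$ and $S$ gives

$$2^{h(\varepsilon)n}\big(n^{20}\,0.52^{(1-\varepsilon)n}+2^n\,0.49^{(1-\varepsilon)n}\big),$$

which is negligible. Every row of $A$ therefore has weight one, and invertibility makes $A$ a permutation matrix. The same argument, using $I_RA=I_R$, applies to $B$. □

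### A.4 ARBITRARY TABLES

For $A\in\mathrm{GL}_n(\mathbb F_2)$, a column set $S$ and a row set $R$, define

$$\operatorname{cut}(S,R)=\operatorname{rank}A[R,S^c]+\operatorname{rank}A[R^c,S],\qquad \kappa(A)=\max_S\min_R\operatorname{cut}(S,R).$$

Permuting rows does not change $\kappa(A)$. Since the rows in $R$ are independent, as are the columns in $S$,

$$\big||R|-|S|\big|\le\operatorname{cut}(S,R). \tag{6}$$

If $\kappa(A)=0$, applying this to singletons $S$ shows that $A$ is a permutation matrix.

**Lemma 10 (Short descriptions).** *For an integer $k\ge1$, at most $2^{16nk}$ matrices have $\kappa(A)\le k$, up to row permutations.*

*Proof.* Consider the code $\{(x,Ax):x\in\mathbb F_2^n\}$, with $n$ input and $n$ output coordinates. For a coordinate set $Z=S\sqcup R$, let $d(Z)$ be the dimension of the subcode supported in $Z$. Then $d(Z)=|S|-\operatorname{rank}A[R^c,S]$, and

$$\operatorname{cut}(S,R)=n-d(Z)-d(Z^c).$$

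The function $d$ is supermodular, so $\operatorname{cut}$ is submodular. Adding one coordinate changes $\operatorname{cut}$ by at most one.

Let $S_j$ be the first $j$ inputs. We can choose nested minimizers $\emptyset=R_0\subseteq\dots\subseteq R_n=\mathcal V$ for these sets. Indeed, if $R$ minimizes for $S_j$, submodularity gives

$$\operatorname{cut}(S_j,R\cup R_{j-1})+\operatorname{cut}(S_{j-1},R\cap R_{j-1})\le\operatorname{cut}(S_j,R)+\operatorname{cut}(S_{j-1},R_{j-1}),$$

so $R\cup R_{j-1}$ also minimizes.

By Equation 6, consecutive sets $S_j\sqcup R_j$ differ in at most $2k+2$ coordinates. Refine this chain to an ordering of all $2n$ coordinates. Every prefix is within $k+1$ coordinates of a member of the chain, so its cut is at most $2k+1\le3k$.

In this ordering, define the *length* of a nonzero codeword as its last nonzero position minus its first. Take a basis of minimum total length. Its first positions are distinct, as are its last positions, since otherwise adding one vector to another shortens the basis. The subcode supported in any prefix or suffix is consequently spanned by the basis vectors lying there. Each prefix cut therefore counts the basis vectors that cross it, and the total length is at most $6nk$.

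Record which positions are inputs and which are first positions of basis vectors. This takes $4n$ bits. For each basis vector in order, record its entries after the first position through the last, followed by a separator. This is a word on three symbols that can be padded to length $7nk$. These data determine $A$ up to row order, and $2^{4n}3^{7nk}\le2^{16nk}$. □

**Lemma 11 (Few tables map to tables).** *Fix $A,B\in\mathrm{GL}_n(\mathbb F_2)$ and put $k=\max\{\kappa(A),\kappa(B^\top)\}$. The probability that some table $T$ satisfies $T_y=AE_yB$ modulo two for all $y$ is at most $(3/L)^{nk/3}$.*

*Proof.* Work over the algebraic closure $\mathbb F$ of $\mathbb F_2$. Put $N=n^2$, and regard $M:X\mapsto AXB$ as an $N\times N$ matrix with entries in $\mathbb F_2$. With powers taken entrywise, define

$$\mathcal Z=\{X\in\mathbb F^N:M(X^3)=(MX)^3\},\qquad \dim\mathcal Z=N-s.$$

Choose distinct elements $t_y\in\mathbb F$, one per label. If $T$ exists, then $X=\sum_yt_yE_y$ lies in $\mathcal Z$, because both sides of the equation equal $\sum_yt_y^3T_y$. We bound the probability by $(3/L)^s$ and then prove $s\ge nk/3$.

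**Counting grid points.** No irreducible variety of dimension above $N-s$ lies in $\mathcal Z$. Hence $s$ successive generic linear combinations of the defining cubics cut out a set of dimension $N-s$ containing $\mathcal Z$. The polynomials $\prod_y(X_j-t_y)$, $1\le j\le N$, vanish simultaneously only on the finite grid $\{t_y\}^N$. So $N-s$ generic combinations of them reduce this set to a finite one, retaining all grid points of $\mathcal Z$. By Bézout's theorem, a finite zero set of $N$ polynomials in $N$ variables has size at most the product of their degrees. There are thus at most $3^sL^{N-s}$ such grid points, and the probability is at most $(3/L)^s$.

**A large space of low-rank matrices.** Define

$$\Gamma(X)=M\operatorname{diag}(X)-\operatorname{diag}(MX)M,$$

which is linear in $X$. In characteristic two, the Jacobian of the defining cubics has entries $M_{ij}(X_j^2-(MX)_i^2)=\Gamma(X)_{ij}^2$. Squaring is an automorphism of $\mathbb F$, so this Jacobian has the same rank as $\Gamma(X)$.

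Let $\mathcal Z_0$ be a component of dimension $N-s$. Choose $X_0\in\mathcal Z_0$ maximizing $\rho=\operatorname{rank}\Gamma(X_0)$, and let $W$ be the Zariski tangent space of $\mathcal Z_0$ at $X_0$. It has codimension at most $s$ and lies in the kernel of the Jacobian. Hence $\rho\le s$.

Choose row and column bases in which $\Gamma(X_0)=\operatorname{diag}(I_\rho,0)$. All minors of $\Gamma$ of order $\rho+1$ vanish on $\mathcal Z_0$. Differentiating the minors that border $I_\rho$ shows that the lower-right block of $\Gamma(Y)$ vanishes for $Y\in W$. Therefore

$$\operatorname{rank}\Gamma(Y)\le2\rho\le2s\qquad(Y\in W).$$

**Bounding $\kappa$.** Fix $S\subseteq\mathcal V$, and let $X_S$ be the indicator of the cells $S\times\mathcal V$. The space $W$ projects onto some $N-s$ coordinates, so some $Y\in W$ differs from $X_S$ in at most $s$ cells. Thus

$$\operatorname{rank}\big(M\operatorname{diag}(X_S)-\operatorname{diag}(MY)M\big)\le3s.$$

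Precompose this operator with $X\mapsto XB^{-1}$. The result acts separately on each column of $X$. On column $b$, it acts by $A\operatorname{diag}(\mathbf 1_S)-\operatorname{diag}(\ell)A$, where $\ell$ is column $b$ of $MY$. One of these $n$ matrices has rank at most $3s/n$.

Its entries are $A_{ij}(\mathbf 1_S(j)-\ell_i)$. Put $R=\{i:\ell_i=1\}$. The $(R,S)$ block vanishes. The $(R,S^c)$ and $(R^c,S)$ blocks are those of $A$, with rows multiplied by nonzero scalars. Its rank is therefore at least $\operatorname{cut}(S,R)$. Since $S$ was arbitrary, $\kappa(A)\le3s/n$. Transposing gives $\kappa(B^\top)\le3s/n$. □

**Lemma 12 (Global rigidity modulo two).** *If $L\ge2^{101}$, Lemma 9 holds with no restriction on $\mathrm{ed}(E,T)$.*

*Proof.* The event in Lemma 11 is unchanged by permuting rows of $A$ or columns of $B$. Every pair other than a pair of permutation matrices has $k\ge1$. Lemmas 10 and 11 bound the failure probability by

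$$\sum_{k\ge1}2^{32nk}(3/L)^{nk/3}\le\sum_{k\ge1}2^{-nk}.\qquad\square$$

### A.5 RETURNING TO THE REAL NUMBERS

*Proof of Theorem 3.* Take $t=\varepsilon^2n^2/2$ for (a), and $t=n^2$ with $L_0=2^{101}$ for (b). Call $E$ *good* if it is stable and the conclusion of Lemma 9 holds for all tables within distance $2t$. By Lemmas 7, 9 and 12, failure to be good is negligible. Goodness and stability are preserved by renaming.

**Stable competitors.** Suppose $E$ is good, $T$ is stable, $\mathrm{ed}(E,T)\le2t$, and $T_y=AE_yB$ with invertible real $A,B$. Lemma 8 supplies an invertible solution modulo two. By goodness, it consists of permutation matrices. Congruent 0/1 matrices are equal, so these permutations also solve the real system. That system has a one-dimensional solution space. Hence $A$ and $B$ are multiples of permutation matrices.

**Unstable competitors.** Let $\mathcal B$ be the set of good tables with an unstable linear remapping within distance $t$. It is a union of renaming classes. For each class, choose a representative $E$ and such a remapping $T$, with $T_y=AE_yB$.

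Different classes receive tables from different renaming classes. Otherwise, after renaming one pair, two representatives $E,E'$ would receive the same $T$. They would be good linear remappings of each other within distance $2t$, and the stable case would put them in one class.

Each chosen $T$ has $(n!)^2$ distinct renamings. Indeed, suppose $\Pi T_y\Pi'=T_y$ for all $y$. Then

$$(A^{-1}\Pi A)E_y(B\Pi'B^{-1})=E_y.$$

Lemma 8, applied to $E$ and itself, makes both outer factors scalar. Thus $\Pi=\Pi'=I$.

Each class in $\mathcal B$ has at most $(n!)^2$ members and has been assigned its own class of $(n!)^2$ unstable tables. So $|\mathcal B|$ is at most the number of unstable tables, a negligible fraction by Lemma 7. Every good table outside $\mathcal B$ is rigid within $t$. □

### A.6 ADDITION AND RELATED PROGRAMS

*Proof of Proposition 4.* Write $E=K^\star$. The ones of each $E_y$ lie in distinct rows and columns. For $y=E(u,v)$ we have $(w^\top E_y)_v=w_u$ and $(E_yw)_u=w_v$, which proves conciseness.

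Let $T_y=AE_yB$. The ranks of the $T_y$ sum to $n^2$, as do their numbers of ones. Each $T_y$ therefore has rank equal to its number of ones, so these ones lie in distinct rows and columns. Its column space is thus a coordinate subspace.

That space is the image under $A$ of $\operatorname{span}\{e_u:\text{row }u\text{ of }E\text{ contains }y\}$. Intersect these spans over the labels of a fixed row $u$. The rows have distinct label sets of equal size, so the intersection is $\langle e_u\rangle$. Hence $A$ maps coordinate lines to coordinate lines.

If $A_{au}\ne0$ and $y=E(u,v)$, then $(T_y)_{ab}=A_{au}B_{vb}$. Different $v$ give different labels. Column $b$ of $B$ therefore has exactly one nonzero entry, and it equals $1/A_{au}$. This holds for all $a,b$, so $A$ and $B$ are multiples of permutation matrices. □

### A.7 BINARY LABELS

Represent a binary table by its sign matrix $H$. Its prediction is determined by $q_1^\top Hq_2$. A slot with prior $p$ and clarity $\gamma>0$ has full rank, with posterior $r(x)=(1-\gamma)p+\gamma e_x$.

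*Proof of Theorem 5(a).* For nonsingular $H$, put $\tau=\mathbf 1^\top H^{-1}\mathbf 1$. We first construct one perception under which every nonsingular sign matrix $H'$ with the same $\tau$ is optimal.

The matrix $H$ contains both signs. We can therefore choose positive priors $p_1,p_2$ such that $\mu=p_1^\top Hp_2$ satisfies $\tau\mu\ne1$. Since $\mu\in(-1,1)$ and $H'$ contains both signs, there are positive probability vectors $p_1',p_2'$ with $p_1'^\top H'p_2'=\mu$.

Put $w=H^{-\top}\mathbf 1$ and $\varphi(z)=(\mathbf 1^\top z,\,z^\top Hp_2)$, and define $w',\varphi'$ in the same way. Then

$$\varphi(p_1)=\varphi'(p_1')=(1,\mu),\qquad\varphi(w)=\varphi'(w')=(\tau,1).$$

These two vectors are independent. So there is an invertible $A_1$ that sends $p_1$ to $p_1'$, sends $w$ to $w'$, and maps $\ker\varphi$ onto $\ker\varphi'$. It satisfies $\varphi'\circ A_1=\varphi$, that is,

$$\mathbf 1^\top A_1=\mathbf 1^\top,\qquad A_1^\top H'p_2'=Hp_2.$$

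Set $A_2=H'^{-1}A_1^{-\top}H$. Then $A_1^\top H'A_2=H$ and $A_2p_2=p_2'$. Also $\mathbf 1^\top A_2=w'^\top A_1^{-\top}H=w^\top H=\mathbf 1^\top$.

The vectors $q_i=A_ir_i=(1-\gamma)p_i'+\gamma A_ie_{x_i}$ sum to one. For small $\gamma>0$ they are nonnegative, simultaneously for the finitely many $H'$. Each such $H'$ is then optimal.

It remains to count. A uniform sign matrix is nonsingular with probability $1-o(1)$ (Kahn et al., 1995). Its *signature* $(\det H,\det(H+J))$ then determines $\tau$, since $\det(H+J)=(1+\tau)\det H$. Hadamard's inequality allows at most $n^{2n}$ signatures for large $n$. So at most an $n^{-n}$ fraction of tables lie in signature classes smaller than $2^{n^2}n^{-3n}$.

Finally, fix $\lceil5n\log_2n\rceil$ cells and condition on the others. There are at least $n^{5n}$ fillings of these cells. At most $n^{4n}$ of them lie in signature classes containing at most $n^{2n}$ fillings. Every other filling shares its signature with more than $(n!)^2$ fillings, one of which is not a renaming of it. □

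*Proof of Theorem 5(b).* Identify $\mathcal V$ with $\mathbb F_2^m$. Let $H(u,v)=(-1)^{u\cdot v+f(v)}$, where $f$ is a Boolean function with $f(0)=0$. Then $HH^\top=nI$ and $He_0=\mathbf 1$.

**Choice of $f$.** Suppose permutations $\alpha,\beta$ satisfy $H(\alpha u,\beta v)=H(u,v)$ for all $u,v$, and put $a=\alpha(0)$. Comparing with $u=0$ gives

$$f(\beta v)+f(v)=a\cdot\beta v,\qquad(\alpha u+a)\cdot\beta v=u\cdot v.$$

The second identity makes $\beta$ linear. If $\beta$ is the identity, then $a=0$ and $\alpha$ is the identity. Otherwise $\beta$ moves at least $n/2$ points, and the first identity imposes at least $n/4$ independent constraints on $f$. There are at most $2^{m^2+m}$ pairs $(\beta,a)$, and $2^{m^2+m-n/4}<1$ for large $n$. Fix $f$ so that no nonidentity renaming preserves $H$, and let $H$ represent $K^\star$.

**The margin.** A nonidentity renaming is a different Hadamard matrix. It differs from $H$ in at least $n$ cells, by the following known argument (see Ó Catháin & Wanless, 2015). Suppose $k$ rows change. Let $z$ be the difference vector of a changed row with the fewest changes, say $s$. It is orthogonal to all unchanged rows, so

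$$4ns=\|Hz\|_2^2\le k(2s)^2.$$

Thus $ks\ge n$. The triangle inequality gives $\Delta\ge n-2e^\star\ge3n/4$.

**The encoders.** Write the sign matrix of $K$ as $H'=H+D$. It is invertible because $\|D\|_F\le\sqrt{n/2}<\sqrt n$. Let $b$ be the largest absolute entry of $H'^{-1}$. The identity $H'^{-1}=H^{-1}-H^{-1}DH'^{-1}$ gives $b\le1/n+b/4$, so $b\le4/(3n)$. Define

$$q_2=r_2,\qquad q_1^\top=r_1^\top HH'^{-1}=r_1^\top-r_1^\top DH'^{-1}.$$

Then $q_1^\top H'q_2=r_1^\top Hr_2$. Since $H'e_0=He_0=\mathbf 1$, the entries of $q_1$ sum to one.

The edits lie in at most $n/8$ distinct rows, so

$$\|D^\top r_1\|_1\le2\left(\frac15+\frac45\cdot\frac18\right)=\frac35.$$

Each entry of $q_1-r_1$ therefore has absolute value at most $4/(5n)$, which is the smallest entry of $r_1$. Hence $q_1$ is a probability vector, and $(q_1,q_2,K)$ is optimal. The entry of $q_1$ at the displayed concept is at least $1/5$, and every other entry is at most $8/(5n)$. For $n>8$, its most probable concept is that of $r_1$. □
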